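\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.0in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\grad}{grad}
\newcommand{\m}{\mathbb{M}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{On the exact rate of the globalized Riemannian Newton method\\ at degenerate singularities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Bortoloti, Fernandes and Ferreira globalize the Riemannian Newton method by an Armijo search with parameter $\sigma$ and an angle test with parameter $\theta$, the latter serving to dispense with nonsingularity of the covariant derivative. We determine the rate of their method when the covariant derivative at the solution has corank one and the solution has multiplicity $m$. If $0<\theta<\sqrt\sigma$, a sequence approaching along the kernel reaches distance $\varepsilon$ in $O(\log^2(1/\varepsilon))$ iterations for $m=2$, and in $O(\varepsilon^{-(2m-4)/3}\log(1/\varepsilon))$ iterations for $m\ge3$. Under two generic conditions we prove matching lower bounds for every such sequence and every $\theta>0$. Thus the test destroys the linear rate of Newton's method at a double solution. The threshold $\sqrt\sigma$ is sharp: above it, the Newton direction may be rejected forever from an open set of initial points. For $m=2$, multiplying $\theta$ by the square root of the residual restores linear convergence, and no smaller power does. The results apply to the nonconservative test problem on the sphere considered by these authors.
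\end{abstract}

\noindent
{\bf Keywords:} Riemannian Newton Method $\cdot$ Angle Test $\cdot$ Degenerate Singularity $\cdot$ Convergence Rate $\cdot$ Retraction.

\medskip
\noindent
{\bf AMS Subject Classification:} 90C30, 49M15, 65K05, 65H10.

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%
A singularity of a vector field $X$ on a Riemannian manifold is a point $\bar p$ with $X(\bar p)=0$. When the covariant derivative $\nabla X(\bar p)$ is invertible, Newton's method converges to $\bar p$ locally and superlinearly \cite{AMS,FFY}. It was globalized in \cite{BFFY} by an Armijo search on the merit function $\varphi=\|X\|^2/2$, still assuming invertibility at the limit. Bortoloti, Fernandes and Ferreira \cite{BFF} then allowed general retractions and added an angle test: the Newton direction is used only if the cosine of its angle with $-\grad\varphi$ is at least $\theta$. With this safeguard they show, without invertibility, that accumulation points are critical for $\varphi$. Their rate estimate, however, concerns only invertible $\nabla X(\bar p)$. We ask how fast the method is in the degenerate situation that the test was designed to cover.

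Without an angle test, Newton's method at degenerate solutions is well studied in linear spaces. Under a second-order regularity condition it converges linearly, with ratio $1/2$, from a starlike set of initial points \cite{Reddien,Griewank,IKS}. Fischer, Izmailov and Solodov \cite{FIS} proved that this behavior is compatible with a line search on the residual. For descent methods with an angle condition, the available general tool is the \L ojasiewicz inequality \cite{AMA,SU}. At a singularity of corank one and multiplicity $m$, it bounds the error after $k$ iterations by $O(k^{-1/(2m-2)})$, which is the rate of steepest descent. To our knowledge, it has not been determined where the method of \cite{BFF} lies between these two rates.

The closest analysis concerns a different algorithm. Building on the ravine method of Gelfand and Tsetlin \cite{GT}, Davis, Drusvyatskiy and Jiang \cite{DDJ} alternate blocks of short gradient steps with one long Polyak step, and obtain the upper bound $O(\log^2(1/\varepsilon))$ under fourth-order growth; see also \cite{DD}. We borrow from them the picture of a ravine that attracts the short steps and is left again by the long ones. In our setting, both the alternation and the stepsizes are decided by two tests, and the main work is to find out what these tests decide.

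Our main contribution is the exact rate, in every finite multiplicity. Let $\sigma$ be the Armijo parameter and $0<\theta<\sqrt\sigma$. Under two generic conditions, every sequence that approaches $\bar p$ tangentially to the kernel of $\nabla X(\bar p)$ satisfies
\begin{equation}\label{eq:intro}
\log\frac1{d(p_k,\bar p)}\asymp\sqrt k\quad(m=2),\qquad\qquad
d(p_k,\bar p)\asymp\Big(\frac{\log k}{k}\Big)^{\frac{3}{2m-4}}\quad(m\ge3).
\end{equation}
All initial points in a truncated cone around the kernel produce such sequences, and all other sequences converging to $\bar p$ do so at least linearly. The upper bounds on the error need no genericity, and the lower bounds hold for every $\theta>0$. For each $\theta>\sqrt\sigma$ the upper bounds fail, and the rate can be exactly that of steepest descent. For $m=2$ we also find how fast the threshold of the test must vanish in order to recover a linear rate.

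Section~\ref{sec:pre} states the algorithm and introduces adapted coordinates. Section~\ref{sec:local} describes a single iteration near $\bar p$. The three main theorems are proved in Section~\ref{sec:conv} and illustrated in Section~\ref{sec:ex}. Section~\ref{sec:end} contains final remarks.

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:pre}
%%%%%%%%%%%%%%%%%%%%%%%%%%
In this section we fix the setting. Let $\m$ be a Riemannian manifold of dimension $n\ge2$, with norm $\|\cdot\|$, distance $d$ and Levi-Civita connection $\nabla$. Let $R:T\m\to\m$ be a retraction, so that $R_p(0)=p$ and $R_p'(0)$ is the identity, and let $X$ be a vector field. All data are of class $C^\infty$. We put $\varphi=\|X\|^2/2$, whence $\grad\varphi=\nabla X^*X$.

A \emph{Newton direction} at a point $p$ with $X(p)\ne0$ is a solution $v$ of $X(p)+\nabla X(p)v=0$. It satisfies $\langle\grad\varphi(p),v\rangle=-\|X(p)\|^2$. Hence the cosine of its angle with $-\grad\varphi(p)$ is
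\[
\chi(p,v):=\frac{\|X(p)\|^2}{\|\grad\varphi(p)\|\,\|v\|}.
\]
With this notation, \cite[Algorithm 3]{BFF} reads as follows.

\medskip\hrule
\begin{algorithm}\label{alg}
{\bf Damped Newton method with angle test}
\begin{description}
\item[Step 0.] Fix $\sigma\in(0,1/2)$, $\theta\in[0,1]$ and $p_0\in\m$. Put $k=0$.
\item[Step 1.] Stop if $\grad\varphi(p_k)=0$. Compute a Newton direction $v$ at $p_k$, if there is one. If it exists and $\chi(p_k,v)\ge\theta$, put $v_k=v$. Otherwise put $v_k=-\grad\varphi(p_k)$.
\item[Step 2.] Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with
\begin{equation}\label{eq:armijo}
\varphi(R_{p_k}(\alpha v_k))\le\varphi(p_k)+\sigma\alpha\langle\grad\varphi(p_k),v_k\rangle .
\end{equation}
\item[Step 3.] Put $p_{k+1}=R_{p_k}(\alpha_kv_k)$, increase $k$ by one and return to Step 1.
\end{description}
\end{algorithm}
\hrule\medskip

We speak of a \emph{Newton step} or a \emph{gradient step} according to the choice made in Step 1, and write $p^+$ for the successor of $p$. Unless stated otherwise, $\theta>0$.

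\begin{definition}
A singularity $\bar p$ of $X$ has \emph{corank one} if $\ker\nabla X(\bar p)$ is spanned by a unit vector $e$. Its \emph{multiplicity} is the supremum of the integers $j$ such that $\|X(c(t))\|=O(|t|^j)$ along some smooth curve with $c(0)=\bar p$ and $c'(0)\neq0$.
\end{definition}

Throughout, $\bar p$ has corank one and finite multiplicity $m$. Let $\lambda_1\ge\dots\ge\lambda_{n-1}>0$ be the nonzero eigenvalues of $\nabla X(\bar p)^*\nabla X(\bar p)$, and let
\[
b:=\frac{D^2}{dt^2}\Big|_{t=0}X(R_{\bar p}(te)).
\]
The following two conditions will be used for lower bounds.
\begin{itemize}
\item[(A1)] $\nabla X(\bar p)^*b\ne0$.
\item[(A2)] No $\lambda_i$ belongs to $\{1,2,4,8,\dots\}$.
\end{itemize}

The letters $c,C$ denote positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. Local estimates, including the symbols $O$ and $o$, refer to $p\to\bar p$ and are uniform in the trial stepsize $\alpha\in(0,1]$. The Euclidean norm is $|\cdot|$. The next lemma is a Lyapunov--Schmidt reduction that respects the norm of $X$. Its curve $y=0$ is a Morse ravine of $\varphi$ in the sense of \cite{DDJ}.

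\begin{lemma}\label{le:nf}
There are coordinates $(x,y)\in\mathbb R\times\mathbb R^{n-1}$ centered at $\bar p$, and a smooth orthonormal frame, in which the components of $X$ are
\begin{equation}\label{eq:nf}
F(x,y)=(f(x,y),\,y),\qquad f(x,y)=x^m+\sum_{i,j}y_iy_jf_{ij}(x,y),
\end{equation}
with $m\ge2$ and $f_{ij}$ smooth. At $\bar p$, the inverse of the metric matrix is $\operatorname{diag}(\gamma,H)$, where $\gamma>0$ and $H$ is symmetric with eigenvalues $\lambda_1,\dots,\lambda_{n-1}$.
\end{lemma}

\begin{proof}
Take coordinates $(t,z)$ centered at $\bar p$ such that, at $\bar p$, $\partial_t=e$ is orthogonal to all $\partial_{z_i}$. Let $F$ represent $X$ in some orthonormal frame. As $D_zF(0)$ is injective, $D^2_{zz}\varphi(0)$ is positive definite. The implicit function theorem gives a curve $z=\zeta(t)$ through the origin on which $(D_zF)^TF=0$.

Rotate the frame by an orthogonal matrix depending smoothly on $t$, so that along this curve the range of $D_zF$ is $\{0\}\times\mathbb R^{n-1}$. Write $F=(f,G)$. Along the curve we have $G=0$ and $D_zf=0$, and $D_zG$ is invertible. Hence $(t,y)$ with $y=G$ are coordinates, and $f=h(t)+\sum y_iy_jf_{ij}$ by Taylor's formula. Since $\partial_tF(0)=0$, the change of coordinates has a block diagonal Jacobian at the origin, and $h(0)=h'(0)=0$.

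We have $\|X\|\asymp|h(t)|+|y|$. Thus the multiplicity is the order of vanishing of $h$. After changing the sign of the first frame vector if necessary, $h(t)=t^mh_1(t)$ with $h_1>0$, and we set $x=t\,h_1(t)^{1/m}$. Finally, $\nabla X(\bar p)\nabla X(\bar p)^*$ has matrix $\operatorname{diag}(0,H)$ in the frame, which identifies the eigenvalues of $H$.
\end{proof}

In these coordinates, for a symmetric bilinear map $B$,
\begin{equation}\label{eq:retr}
R_p(v)=p+v+B(v,v)+O\big((|p|+|v|)|v|^2\big).
\end{equation}
We denote by $w\in\mathbb R^{n-1}$ the $y$-component of $B(\partial_x,\partial_x)$.

\begin{remark}\label{re:b}
The components of $b$ in the frame are $(h''(0),2\gamma w)$. Therefore (A1) is equivalent to $w\neq0$, that is, the curve $R_{\bar p}(te)$ does not osculate the ravine. Finiteness of the multiplicity was not used in constructing $h$. Hence a singularity of corank one has multiplicity $2$ if and only if $b$ is outside the range of $\nabla X(\bar p)$.
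\end{remark}

From \eqref{eq:nf} we get $\partial_x\varphi=mx^{2m-1}+O(|y|^2)$ and $\partial_y\varphi=y+o(|y|)$. It follows that
\begin{equation}\label{eq:sizes}
\|X\|^2=x^{2m}+(1+o(1))|y|^2,\qquad \|\grad\varphi\|\asymp|x|^{2m-1}+|y|,
\end{equation}
and in particular
\begin{equation}\label{eq:loj}
d(p,\bar p)\le C\|X(p)\|^{1/m},\qquad c\|X\|^{2-1/m}\le\|\grad\varphi\|\le C\|X\|.
\end{equation}
We close the section with the conclusion of the standard \L ojasiewicz argument \cite{AMA,SU}.

\begin{lemma}\label{le:capture}
There are arbitrarily small neighborhoods $N$ of $\bar p$ such that, for $p\in N\setminus\{\bar p\}$, we have $p^+\in N$ and
\begin{equation}\label{eq:decr}
\varphi(p)-\varphi(p^+)\ge c\|\grad\varphi(p)\|^2,\qquad d(p,p^+)\le C\frac{\|X(p)\|^2}{\|\grad\varphi(p)\|}.
\end{equation}
The stepsizes of gradient steps in $N$ are bounded away from zero. A sequence entering $N$ either stops at $\bar p$ or satisfies $d(p_k,\bar p)=O(k^{-1/(2m-2)})$.
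\end{lemma}

\begin{proof}
Let $v$ be the direction used at $p$ and put $D=-\langle\grad\varphi,v\rangle$. For both kinds of step, the test and \eqref{eq:loj} give
\[
D\ge\theta\|\grad\varphi\|\|v\|,\qquad D\ge c\|\grad\varphi\|^2,\qquad \|v\|\le C\frac{\|X\|^2}{\|\grad\varphi\|}\le C\|X\|^{1/m}.
\]
In particular $v$ is small, and $\varphi(R_p(\alpha v))\le\varphi(p)-\alpha D+C\alpha^2\|v\|^2$. So the stepsize is at least $\min\{1,cD/\|v\|^2\}$. This proves \eqref{eq:decr} and the claim on gradient steps.

Fix a small ball $U$ around $\bar p$ and let $N=\{p\in U:\|X(p)\|<\epsilon\}$. For $p\in N\setminus\{\bar p\}$ we have $d(p^+,\bar p)\le C\epsilon^{1/m}$, so $p^+\in N$ if $\epsilon$ is small. Finally, $\varphi(p^+)\le\varphi(p)-c\varphi(p)^{2-1/m}$ shows that $\varphi^{-(m-1)/m}$ increases by at least a fixed amount at each step. The rate now follows from \eqref{eq:loj}.
\end{proof}

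%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Local behavior of one iteration}\label{sec:local}
%%%%%%%%%%%%%%%%%%%%%%%%%%
In this section we analyze the two tests in the cusp-shaped region
\[
\cC:=\{p\ne\bar p:\ \|X(p)\|\le5|x|^m\},
\]
always for $p$ sufficiently close to $\bar p$. On $\cC$ we have $x\ne0$, $|y|\le5|x|^m$, $\|X\|\asymp|x|^m$ and $d(p,\bar p)\asymp|x|$. We use the abbreviations
\[
s:=m\sqrt\gamma\,|x|^{2m-1},\qquad g:=\big(s^2+\langle y,Hy\rangle\big)^{1/2},\qquad
\nu:=\frac{2m-4}{3},\qquad\mu:=2+2\nu .
\]
Note that $m\le\mu<2m-1$. To leading order, $g$ is the length of $\grad\varphi$ and $s$ is the length of its component along the ravine.

\begin{lemma}\label{le:dir}
For $p\in\cC$ the Newton direction exists, is unique, and satisfies
\begin{equation}\label{eq:cos}
v=\Big(-\frac xm+O(x^2),\ -y+O(|x|^{m+1})\Big),\qquad
\chi(p,v)=(1+O(|x|))\Big(1+\frac{|y|^2}{x^{2m}}\Big)\frac sg .
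\end{equation}
In particular,
\begin{equation}\label{eq:accept}
\chi(p,v)\ge\theta\quad\Longrightarrow\quad|y|\le C|x|^{2m-1}.
\end{equation}
\end{lemma}

\begin{proof}
The matrix of $\nabla X(p)$, from the coordinate basis to the frame, is $DF+O(|F|)$. Dividing the first row of the Newton equation by $x^{m-1}$, we obtain
\[
\begin{pmatrix}m+O(|x|)&O(|x|)\\ O(|x|^m)&I+O(|x|^m)\end{pmatrix}v=-\begin{pmatrix}x+O(|x|^{m+1})\\ y\end{pmatrix}.
\]
This gives the formula for $v$, and $\|v\|=(1+O(|x|))|x|/(m\sqrt\gamma)$. Next, $d\varphi=(mx^{2m-1},y)+O(|x|^mg)$ on $\cC$, and the inverse metric is $\operatorname{diag}(\gamma,H)+O(|x|)$. Hence
\begin{equation}\label{eq:grad}
\grad\varphi=(m\gamma x^{2m-1},\,Hy)+O(|x|g),\qquad\|\grad\varphi\|=(1+O(|x|))g .
\end{equation}
Since $\|X\|^2=(1+O(|x|))(x^{2m}+|y|^2)$, the formula for $\chi$ follows. It shows that $\chi\asymp s/g$ on $\cC$, which implies \eqref{eq:accept}.
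\end{proof}

The next result describes the line search along the safeguard direction.

\begin{lemma}\label{le:gstep}
Let $p\in\cC$ and $v=-\grad\varphi(p)$. The coordinates of $R_p(\alpha v)$ are
\begin{equation}\label{eq:gstep}
x(\alpha)=x-\alpha m\gamma x^{2m-1}+O(\alpha|x|g),\qquad y(\alpha)=(I-\alpha H)y+O(\alpha|x|g).
\end{equation}
In particular $x(\alpha)=x(1+O(|x|^m))$. Condition \eqref{eq:armijo} is equivalent to an inequality of the form
\begin{equation}\label{eq:garm}
\alpha|Hy|^2\le\big(2(1-\sigma)+O(|x|)\big)g^2 .
\end{equation}
\end{lemma}

\begin{proof}
Since $g=O(|x|^m)$, formula \eqref{eq:gstep} follows from \eqref{eq:retr} and \eqref{eq:grad}. The Hessian of $\varphi\circ R_{\bar p}$ at $0$ is the quadratic form $|dy|^2$. By smoothness and \eqref{eq:grad},
\[
\varphi(R_p(\alpha v))=\varphi(p)-\alpha\|\grad\varphi\|^2+\tfrac12\alpha^2\big(|Hy|^2+O(|x|g^2)\big).
\]
Substituting in \eqref{eq:armijo} gives \eqref{eq:garm}.
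\end{proof}

We now determine the stepsize along the Newton direction and the distance from the ravine at which the step lands. By \eqref{eq:accept}, every Newton step from $\cC$ satisfies the hypothesis below with any fixed $\delta\in(0,2m-1-\mu)$.

\begin{lemma}\label{le:nstep}
Fix $\delta>0$, and let $p\in\cC$ satisfy $|y|\le|x|^{\mu+\delta}$. Let $\alpha$ be the Armijo stepsize along the Newton direction and $(x^+,y^+)$ the resulting point. Then $\alpha\ge c|x|^\nu$ and
\begin{equation}\label{eq:nstep}
x^+=x\Big(1-\frac\alpha m+O(\alpha|x|)\Big),\qquad
y^+=(1-\alpha)y+\frac{\alpha^2x^2}{m^2}\,w+O\big(\alpha^2|x|^3+\alpha|x|^{m+1}\big).
\end{equation}
If (A1) holds, then $\alpha\asymp|x|^\nu$ and $|y^+|\asymp|x|^\mu$.
\end{lemma}

\begin{proof}
By \eqref{eq:retr} and \eqref{eq:cos}, the expansions \eqref{eq:nstep} hold for every trial stepsize $\alpha\in(0,1]$. Put $\beta=|x|^\nu\le1$. Then $x^{2m}=\beta^3x^4$ and $|y|=o(\beta^2x^2)$, so that $|y|^2=o(\beta x^{2m})$. From \eqref{eq:sizes}, \eqref{eq:nstep} and $\|X(p)\|^2\ge x^{2m}$ we obtain
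\[
\frac{\varphi(R_p(\alpha v))}{\varphi(p)}\le\Big(1-\frac\alpha m\Big)^{2m}+C\alpha|x|+C\frac{\alpha^4}{\beta^3}+o(\beta).
\]
The first term on the right is at most $1-2\alpha+2\alpha^2$. Fix $a\in(0,1)$ with $2a+Ca^3\le1/2$. For $\alpha\in(a\beta/2,a\beta]$ and $x$ small, the right-hand side is at most $1-\alpha\le1-2\sigma\alpha$, so \eqref{eq:armijo} holds. This interval contains a power of $1/2$. Hence the stepsize exceeds $a\beta/2$.

Assume (A1), and let $\alpha$ be the accepted stepsize. Since $\alpha\ge c\beta$ and $\nu<m-1$, formula \eqref{eq:nstep} becomes $y^+=\alpha^2x^2(w/m^2+o(1))$, with $w\ne0$. The inequality $\varphi(p^+)\le\varphi(p)$ and \eqref{eq:sizes} give
\[
c\,\alpha^4x^4\le(1+o(1))|y^+|^2\le x^{2m}-(x^+)^{2m}+2|y|^2\le C\alpha x^{2m}.
\]
Thus $\alpha^3\le C\beta^3$, and $|y^+|\asymp\beta^2x^2=|x|^\mu$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Convergence analysis}\label{sec:conv}
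%%%%%%%%%%%%%%%%%%%%%%%%%%
In this section we prove the main results. By Lemma~\ref{le:capture}, an infinite sequence generated by Algorithm~\ref{alg} that accumulates at $\bar p$ converges to $\bar p$. We call it \emph{tangential} if $\|X(p_k)\|/d(p_k,\bar p)\to0$. This means that it approaches $\bar p$ tangentially to $\ker\nabla X(\bar p)$.

\subsection{The exact rate}

Two auxiliary results are needed. The first one shows that the tangential sequences are the only ones that can be slow, and that they arise from an open set of initial points.

\begin{lemma}\label{le:dich}
The following statements hold.
\begin{itemize}
\item[(i)] If $p\in\cC$ is close to $\bar p$, then $p^+\in\cC$.
\item[(ii)] An infinite sequence converging to $\bar p$ is tangential if and only if it eventually lies in $\cC$. Otherwise $\|X(p_k)\|$ converges to zero at least Q-linearly, and $d(p_k,\bar p)\le C\|X(p_k)\|$.
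\item[(iii)] There is $\delta>0$ such that every $p_0$ with $d(p_0,\bar p)<\delta$ and $\|X(p_0)\|<\delta\,d(p_0,\bar p)$ generates an infinite tangential sequence.
\end{itemize}
\end{lemma}

\begin{proof}
If $\|X(p)\|\ge4|x|^m$, then \eqref{eq:sizes} gives $\|\grad\varphi\|\ge c|y|\ge c\|X\|$. By \eqref{eq:decr}, there is $q<1$ such that at all these points
\begin{equation}\label{eq:fast}
\|X(p^+)\|\le q\|X(p)\|,\qquad d(p,p^+)\le C\|X(p)\| .
\end{equation}
Let $p\in\cC$. For a gradient step, $x^+=(1+o(1))x$ and $\|X(p^+)\|\le\max\{4,5q\}|x|^m$, so $p^+\in\cC$. For a Newton step, \eqref{eq:accept} gives $\|X(p^+)\|\le\|X(p)\|=(1+o(1))|x|^m$. Moreover $|x^+|^m\ge(1/4-o(1))|x|^m$ by \eqref{eq:nstep}, because $(1-1/m)^m\ge1/4$. This proves (i).

Choose $N$ in Lemma~\ref{le:capture} so small that these estimates hold on $N$. A sequence that enters $\cC\cap N$ stays there, never stops, and is tangential because $m\ge2$. If $p_k\in N$ and no iterate from the $k$th on belongs to $\cC$, then summing \eqref{eq:fast} gives $d(p_k,\bar p)\le C\|X(p_k)\|/(1-q)$. This also holds if the sequence stops at $\bar p$. Both (ii) and (iii) follow.
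\end{proof}

The second result counts the gradient steps between two Newton steps. Here the parameters $\theta$ and $\sigma$ interact.

\begin{lemma}\label{le:phase}
Let $p=(x,y)\in\cC$ be close to $\bar p$.
\begin{itemize}
\item[(i)] If $\theta^2<\sigma$, the number of consecutive gradient steps starting at $p$ is at most
\[
C\log\big(2+|y|/|x|^{2m-1}\big)\le C\log(1/|x|).
\]
\item[(ii)] If (A1) and (A2) hold, a Newton step at $p$ is followed by at least $c\log(1/|x|)$ consecutive gradient steps.
\end{itemize}
\end{lemma}

\begin{proof}
(i) If the test fails at a point of $\cC$, then $s\le(\theta+o(1))g$ by \eqref{eq:cos}. Hence
\begin{equation}\label{eq:rej}
\langle y,Hy\rangle\ge(1-\theta^2-o(1))g^2,\qquad\text{and so}\qquad |y|\asymp g\ge c|x|^{2m-1}.
\end{equation}
Using \eqref{eq:gstep}, and then \eqref{eq:rej} and \eqref{eq:garm}, we obtain
\begin{align*}
|y^+|^2&=|y|^2-2\alpha\langle y,Hy\rangle+\alpha^2|Hy|^2+o(\alpha g^2)\\
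&\le|y|^2-2\alpha(1-\theta^2)g^2+2\alpha(1-\sigma)g^2+o(\alpha g^2)\\
&=|y|^2-2\alpha\big(\sigma-\theta^2-o(1)\big)g^2 .
\end{align*}
The stepsize is bounded below by Lemma~\ref{le:capture}. Thus $|y^+|\le q'|y|$ for a fixed $q'<1$. Also $|x^+-x|\le Cg\le C|y|$. Over any run of gradient steps starting at $p$, the first coordinate therefore changes by at most $C|y|=o(|x|)$. If the test still fails after $\ell$ such steps, \eqref{eq:rej} gives $(q')^\ell|y|\ge c|x|^{2m-1}$, which proves (i).

(ii) By (A2), the number $\rho:=\inf\{|1-2^{-j}\lambda_i|:\ j\ge0,\ 1\le i\le n-1\}$ belongs to $(0,1]$. At a point of $\cC$ with $|y|\ge s$ we have $g\le C|y|$. By \eqref{eq:gstep}, a gradient step from such a point satisfies $|y^+|\ge\rho|y|/2$.

By Lemma~\ref{le:nstep}, the Newton step at $p$ lands at a point with $|x^+|\asymp|x|$ and $|y^+|\ge c_1|x|^\mu$. Fix $\mu'\in(\mu,2m-1)$, and let $\ell$ be the largest integer with $c_1(\rho/2)^\ell|x|^\mu\ge|x|^{\mu'}$. Then $\ell\asymp\log(1/|x|)$. Up to $\ell$ gradient steps change the first coordinate only by a factor $1+O(\ell|x|^m)=1+o(1)$. By induction, the $\ell$ iterates following $p$ have first coordinate comparable to $x$ and second coordinate of norm at least $|x|^{\mu'}$. Indeed, since $|x|^{2m-1}=o(|x|^{\mu'})$, at each such iterate the test fails by \eqref{eq:accept}, and the estimate of the previous paragraph applies.
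\end{proof}

For small $t>0$ define the decreasing function
\[
\Psi(t):=\begin{cases}\log^2(1/t),&m=2,\\ t^{-(2m-4)/3}\log(1/t),&m\ge3.\end{cases}
\]
Our main theorem says that $\Psi(\varepsilon)$ is the order of the number of iterations needed to reach distance $\varepsilon$.

\begin{theorem}\label{th:main}
Let $\bar p$ be a singularity of corank one and finite multiplicity $m$, and let $\{p_k\}$ be an infinite sequence generated by Algorithm~\ref{alg} that accumulates at $\bar p$.
\begin{itemize}
\item[(i)] If $0<\theta<\sqrt\sigma$, then $\Psi(d(p_k,\bar p))\ge ck$ for all large $k$. If moreover $m=2$ and (A1) fails, the convergence is at least R-linear.
\item[(ii)] If $0<\theta\le1$, conditions (A1) and (A2) hold, and the sequence is tangential, then $\Psi(d(p_k,\bar p))\le Ck$ for all large $k$.
\end{itemize}
In particular, under (A1), (A2) and $0<\theta<\sqrt\sigma$, every tangential sequence satisfies \eqref{eq:intro}.
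\end{theorem}

\begin{proof}
Sequences that are not tangential converge at least R-linearly by Lemma~\ref{le:dich}, so they satisfy (i). After discarding finitely many terms, we may thus assume that all iterates lie in $\cC$, as close to $\bar p$ as we wish. The numbers $r_k:=\|X(p_k)\|^{1/m}$ decrease, and $r_k\asymp|x_k|\asymp d(p_k,\bar p)$. The values of $\Psi$ at these three quantities are comparable.

(i) By Lemma~\ref{le:phase}(i), Newton steps occur at infinitely many indices $k_0<k_1<\cdots$. Put $t_j=r_{k_j}$. A Newton step of size $\alpha$ multiplies $\varphi$ by at most $1-2\sigma\alpha$. Lemmas~\ref{le:nstep} and \ref{le:phase}(i) therefore give
\[
t_{j+1}\le t_j(1-c\,t_j^\nu),\qquad k_{j+1}-k_j\le C\log(1/t_j).
\]
If $m=2$, the first inequality implies $j+1\le C\log(1/t_j)$. If $m\ge3$, it implies $t_{j+1}^{-\nu}\ge t_j^{-\nu}+c$, and so $j+1\le Ct_j^{-\nu}$. In both cases, for $k_j\le k<k_{j+1}$,
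\[
k\le k_0+C(j+1)\log(1/t_j)\le C\Psi(t_j)\le C\Psi(r_k).
\]
Suppose now that $m=2$ and $w=0$. By \eqref{eq:accept} and \eqref{eq:nstep}, each Newton step lands at a point with $|y^+|\le C|x^+|^3$. Lemma~\ref{le:phase}(i) shows that $k_{j+1}-k_j$ is bounded, and the convergence is R-linear.

(ii) For every $m\ge2$ we have $t|\Psi'(t)|\asymp t^{-\nu}\log(1/t)$. A gradient step changes $x$ by a relative amount $O(|x|^m)$. Since $m>\nu$, it increases $\Psi(|x|)$ by at most $1$. A Newton step satisfies $|x^+|\asymp|x|$ and changes $x$ by a relative amount $O(|x|^\nu)$, by Lemma~\ref{le:nstep}. So it increases $\Psi(|x|)$ by at most $C\log(1/|x|)$.

By Lemma~\ref{le:phase}(ii), the latter increase is at most a constant times the length of the run of gradient steps that follows. Hence all the steps before index $k$, except for the last Newton step if there is one, contribute at most $Ck$. That last Newton step contributes at most $C\log(1/|x_k|)$, because $r_k$ decreases. Thus
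\[
\Psi(|x_k|)\le\Psi(|x_0|)+Ck+C\log(1/|x_k|).
\]
Since $\log(1/t)=o(\Psi(t))$, assertion (ii) follows. Inverting $\Psi$ gives \eqref{eq:intro}.
\end{proof}

\begin{remark}
Let $m=2$, $0<\theta<\sqrt\sigma$, and assume (A2). By Theorem~\ref{th:main}, tangential sequences converge linearly if and only if $R_{\bar p}(te)$ osculates the ravine. So the choice of retraction decides whether the convergence is linear.
\end{remark}

\subsection{Sharpness of the threshold}

We next show that Theorem~\ref{th:main}(i) fails for every $\theta>\sqrt\sigma$. We say that the method \emph{stalls} at $\bar p$ if there is an open set of initial points, having $\bar p$ in its closure, from which no Newton step is ever taken and
\[
d(p_k,\bar p)\asymp k^{-1/(2m-2)}.
\]
By Lemma~\ref{le:capture}, this is the slowest possible behavior.

\begin{theorem}\label{th:stall}
Let $m\ge2$.
\begin{itemize}
\item[(i)] On $\m=\mathbb R^2$ with $R_p(v)=p+v$, let
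\[
X(x,z)=\big(x^m,\ a(x)z\big),\qquad a(x)=\sqrt2\,\Big(1-\frac{m(2m-1)}4x^{2m-2}\Big).
\]
The method stalls at the origin whenever $\sigma\in(0,1/2)$ and $\sqrt\sigma<\theta\le1$.
\item[(ii)] Let $\sigma<1/8$ and $\theta^2>(1+\sigma)/2$. There is $\epsilon>0$, depending only on $\sigma$ and $\theta$, such that for any manifold, retraction and field, the method stalls at every singularity of corank one and multiplicity $m$ with
\begin{equation}\label{eq:spec}
4-\epsilon<\lambda_1<4<\lambda_1+\lambda_{n-1}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
For $x\ne0$ put $u=H^{1/2}y/s$, so that $g^2=s^2(1+|u|^2)$. If $u$ ranges over a bounded set and $x$ is small, then $p\in\cC$. Lemmas~\ref{le:dir} and \ref{le:gstep} give $\chi=(1+|u|^2)^{-1/2}+o(1)$ and turn the Armijo condition for a gradient step into
\begin{equation}\label{eq:uarm}
\alpha\langle u,Hu\rangle\le2(1-\sigma)(1+|u|^2)+o(1).
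\end{equation}
After such a step,
\begin{equation}\label{eq:udyn}
u^+=(I-\alpha H)u+o(1),\qquad x^+=x-\alpha(m\gamma+o(1))x^{2m-1}.
\end{equation}
If only gradient steps occur, with $u$ bounded and $\alpha\ge1/2$, then $x^{-(2m-2)}$ increases by an amount comparable to $1$ at each step. This gives the stated rate. So it suffices to find initial points with that behavior.

(i) The coordinates of Lemma~\ref{le:nf} are $x$ and $y=a(x)z$, with $\gamma=1$ and $H=2$. For $x>0$ put
\[
t=x^{2m-2},\qquad\eta=\frac{2|z|}{mx^{2m-1}}=(1+o(1))|u|.
\]
Choose a compact interval $J\subset(0,\infty)$ with nonempty interior on which $\theta^{-2}<1+\eta^2<\sigma^{-1}$. If $\eta\in J$ and $x$ is small, the test fails and $\alpha=1$ satisfies \eqref{eq:uarm}. Since $\grad\varphi=(mx^{2m-1}+aa'z^2,\,a^2z)$, we find
\[
x^+=x\big(1-mt+O(t^2)\big),\qquad z^+=-z\big(1-m(2m-1)t+O(t^2)\big).
\]
The first-order terms cancel in $\eta$, so $\eta^+=\eta(1+O(t^2))$, while $t-t^+\asymp t^2$. As long as the preceding values of $\eta$ lie in $J$, summation gives $|\log(\eta_k/\eta_0)|\le Ct_0$. If $\eta_0$ belongs to the open middle third of $J$ and $x_0$ is small, then $\eta_k\in J$ for all $k$ by induction.

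(ii) Let $a_*=\sqrt{(1-\sigma)/(1+\sigma)}$, the positive root of $4a^2=2(1-\sigma)(1+a^2)$. The hypotheses on $\theta$ and $\sigma$ say that $\theta^2(1+a_*^2)>1$ and $\sigma(1+9a_*^2)<1$. Choose $0<a_0<a_1<a_*<a_2$ close to $a_*$, and then $\delta,\epsilon\in(0,1)$ small, so that
\begin{gather*}
\theta^2(1+a_0^2)>1,\qquad \sigma\big(1+9(1+\delta^2)a_2^2\big)<1,\qquad (1+\delta^2)a_1^2<a_*^2,\\
(4-\epsilon)a_2^2>2(1-\sigma)\big(1+(1+\delta^2)a_2^2\big),\qquad (1-\epsilon/2)a_1>a_0 .
\end{gather*}
Write $u=u'+u''$, where $u'$ is the orthogonal projection onto the $\lambda_1$-eigenspace of $H$, and consider the compact set
\[
S=\{u:\ a_0\le|u'|\le3a_2,\ |u''|\le\delta|u'|\}.
\]
Let $u\in S$ and let $x$ be small. The first four inequalities imply, in this order, that the test fails, that $\alpha=1/2$ satisfies \eqref{eq:uarm}, that $\alpha=1$ satisfies it when $|u'|\le a_1$, and that $\alpha=1$ violates it when $|u'|\ge a_2$. There are thus two cases.

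If $\alpha=1$, then $|u'|\le a_2$, and $I-H$ multiplies $|u'|$ by $\lambda_1-1\in(2,3)$. If $\alpha=1/2$, then $|u'|\ge a_1$, and $I-H/2$ multiplies $|u'|$ by $\lambda_1/2-1\in(1-\epsilon/2,1)$. In both cases the result lies strictly between $a_0$ and $3a_2$. Moreover, \eqref{eq:spec} implies $|1-\alpha\lambda_i|<\alpha\lambda_1-1$ for $\lambda_i<\lambda_1$ and $\alpha\in\{1,1/2\}$. Hence the ratio $|u''|/|u'|$ is contracted by a fixed factor.

Consequently $(I-\alpha H)u$ belongs to a fixed compact subset of the interior of $S$. By \eqref{eq:udyn}, $u^+\in S$ and $0<|x^+|<|x|$ once $x$ is small. The points with $u$ in the interior of $S$ and $x\neq0$ small form the required open set.
\end{proof}

\begin{remark}
Replacing $X$ by $tX$ multiplies all $\lambda_i$ by $t^2$. Thus every singularity of corank one satisfies \eqref{eq:spec} for an interval of scale factors $t$. The values $\sigma=10^{-3}$ and $\theta\in\{0.9,\,0.9999\}$ used in \cite[Section 5]{BFF} satisfy the hypotheses of Theorem~\ref{th:stall}(ii). For this $\sigma$, Theorem~\ref{th:main}(i) requires $\theta<0.0316\ldots$
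\end{remark}

\subsection{A relaxed angle test}

Acceptance tests that weaken near a solution are a familiar device; see, for instance, the descent test in \cite{DFK}. We now determine how much weakening is needed at a double singularity. Given $\theta\in(0,1]$ and $\tau>0$, replace the test in Step 1 by
\begin{equation}\label{eq:relax}
\chi(p_k,v)\ge\theta\min\{1,\|X(p_k)\|^\tau\}.
\end{equation}
Accumulation points remain critical for $\varphi$. Indeed, if some accumulation point were not critical, the decreasing sequence $\|X(p_k)\|$ would be bounded away from zero, and so would the thresholds in \eqref{eq:relax}. Near that point the directions would be bounded, and the stepsize estimate in the proof of Lemma~\ref{le:capture} would produce a fixed decrease of $\varphi$ infinitely often.

\begin{theorem}\label{th:relax}
Let $m=2$, $\sigma\in(0,1/2)$ and $\theta\in(0,1]$, and use the test \eqref{eq:relax}.
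\begin{itemize}
\item[(i)] If $\tau=1/2$, there are a neighborhood of $\bar p$ and $q<1$ such that every sequence entering this neighborhood stops at $\bar p$ or converges to it, with $\|X(p_{k+1})\|\le q\|X(p_k)\|$ from then on.
\item[(ii)] If $\tau<1/2$ and (A1), (A2) hold, every $p_0\in\cC$ close to $\bar p$ generates an infinite sequence that converges to $\bar p$ and satisfies $d(p_k,\bar p)\ge\exp(-C\sqrt k)$ for all large $k$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\tau\le1/2$. We claim that every accepted Newton direction near $\bar p$ satisfies $\|v\|^2\le C\|X\|$. In $\cC$ this follows from Lemma~\ref{le:dir}. Outside $\cC$ we have $\|\grad\varphi\|\ge c\|X\|$, and \eqref{eq:relax} gives $\|v\|\le C\|X\|^{1-\tau}$, which proves the claim.

Taylor's formula in a frame parallel along $\alpha\mapsto R_p(\alpha v)$ now yields
\[
\|X(R_p(\alpha v))\|\le(1-\alpha)\|X(p)\|+C\alpha^2\|v\|^2\le(1-\alpha+C\alpha^2)\|X(p)\| .
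\]
So the Newton stepsizes are bounded away from zero, and every Newton step reduces $\|X\|$ by a fixed factor. Gradient steps still satisfy \eqref{eq:decr}, and all steps have length $O(\|X\|^{1/2})$. As in Lemma~\ref{le:capture}, there are arbitrarily small invariant neighborhoods in which every sequence stops at $\bar p$ or converges to it.

(i) By \eqref{eq:decr}, it suffices to show that $\|\grad\varphi\|\ge c\|X\|$ whenever a gradient step is taken. Outside $\cC$ this always holds. In $\cC$, failure of \eqref{eq:relax} and \eqref{eq:cos} give $s/g\le C\|X\|^{1/2}\le C|x|$. Hence $g\ge cx^2\ge c\|X\|$.

(ii) In $\cC$, acceptance now implies $|y|\le C|x|^{3-2\tau}$ in place of \eqref{eq:accept}. Since $3-2\tau>2=\mu$, Lemma~\ref{le:nstep} applies to every Newton step, and the proof of Lemma~\ref{le:dich}(i) is unchanged. The proof of Lemma~\ref{le:phase}(ii) holds with $\mu'\in(2,3-2\tau)$. These facts and Lemma~\ref{le:gstep} are all that the proof of Theorem~\ref{th:main}(ii) uses. Therefore $\log^2(1/d(p_k,\bar p))\le Ck$.
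\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}\label{sec:ex}
%%%%%%%%%%%%%%%%%%%%%%%%%%
In this section we verify the hypotheses, by direct computation, for two problems.

\subsection{A nonconservative vector field on the sphere}

Let $\bar p$ be a point of the unit sphere $\mathbb S^n\subset\mathbb R^{n+1}$, let $Q$ be skew-symmetric of order $n+1$, and let $\Pi_p=I-pp^T$. The field
\[
X(p)=\Pi_p\,Q(p-\bar p)
\]
is used in \cite[Section 5.1.1]{BFF} to compare the exponential map with the retraction $(p+v)/|p+v|$, for the method without angle test. Its prescribed singularity $\bar p$ turns out to be degenerate when $Q$ has even order.

\begin{proposition}
Let $n\ge3$ be odd and let $Q$ be invertible. Then $\bar p$ has corank one and multiplicity $2$. For both retractions, (A1) holds if and only if $\bar p$ is not an eigenvector of $Q^2$.
\end{proposition}

\begin{proof}
The map $\nabla X(\bar p)$ is the restriction of $\Pi_{\bar p}Q$ to $\bar p^\perp$. Its kernel is spanned by $e=\kappa Q^{-1}\bar p$, where $\kappa=1/|Q^{-1}\bar p|$. This vector is tangent because $Q^{-1}$ is skew-symmetric. As $\nabla X(\bar p)$ is skew-symmetric, its range is the orthogonal complement of $e$.

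Along $c(t)=\bar p\cos t+e\sin t$ we have $\Pi_{c(t)}\bar p=-te+O(t^2)$. Therefore
\[
X(c(t))=\kappa\sin t\;\Pi_{c(t)}\bar p+(\cos t-1)\Pi_{c(t)}Q\bar p=-t^2\big(\kappa e+\tfrac12Q\bar p\big)+O(|t|^3).
\]
The two retractions give the curves $c(t)$ and $c(\arctan t)$, so $b=-2\kappa e-Q\bar p$ for both. Since $\langle Q\bar p,e\rangle=-\kappa$, we get $\langle b,e\rangle=-\kappa\ne0$. Thus $m=2$ by Remark~\ref{re:b}. Finally, (A1) fails exactly when $b$ is parallel to $e$, that is, when $Q\bar p$ is parallel to $Q^{-1}\bar p$.
\end{proof}

Let $Q=A-A^T$, where $A$ is a standard Gaussian matrix of even order at least $4$. This includes the orders $50$, $500$ and $1000$ used in \cite{BFF}. For fixed $\bar p$, invertibility and (A1) fail only on a proper algebraic subset of the skew-symmetric matrices. Condition (A2) fails for at most countably many matrices on each ray. Hence, almost surely, every $\theta>0$ rules out linear convergence of tangential sequences, and $\log(1/d(p_k,\bar p))\asymp\sqrt k$ when $\theta<\sqrt\sigma$.

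\subsection{An academic problem in the plane}

The loss caused by the test is greater in higher multiplicity. Let $\m=\mathbb R^2$, $R_p(v)=p+v$ and
\[
X(x,z)=\big(x^m,\ (z-x^2)/2\big).
\]
The origin has multiplicity $m$, and (A1) and (A2) hold with $\lambda_1=1/4$. A full Newton step from a point with $x\neq0$ gives $x^+=(1-1/m)x$ and $z^+-(x^+)^2=-x^2/m^2$. It therefore preserves the curve $z-x^2=-x^2/(m-1)^2$, on which it multiplies $\varphi$ by at most $(1-1/m)^4$.

Suppose that $2\sigma\le1-(1-1/m)^4$. With $\theta=0$, Algorithm~\ref{alg} takes full steps along this curve and converges linearly. With any $\theta>0$, the same initial points, if close to the origin, generate tangential sequences by Lemma~\ref{le:dich}(iii). For $m=3$, for example, their error is at least $c(\log k/k)^{3/2}$ by Theorem~\ref{th:main}.

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:end}
%%%%%%%%%%%%%%%%%%%%%%%%%%
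We have found the exact generic rate of the globalized Newton method of \cite{BFF} at singularities of corank one and finite multiplicity, for $0<\theta<\sqrt\sigma$. The Newton direction is accepted only very close to the ravine, each Newton step leaves that region, and returning to it takes logarithmically many gradient steps. The condition $\theta^2<\sigma$ guarantees the return, and for $\theta^2>\sigma$ it may never happen. This suggests choosing $\theta<\sqrt\sigma$ when the threshold is constant, or using \eqref{eq:relax} with $\tau=1/2$ when double singularities are expected. We have not treated the borderline case $\theta^2=\sigma$, the size of the set of initial points whose sequences are not tangential, or singularities of higher corank.

\end{document}
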